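# The Optimal Source Sample Size for Transfer Learning of Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the transfer causal learning problem of Wei et al. (2023). There are $n$ target and $n_{\rm s}$ source observations. The propensity scores follow generalized linear models with dense $d$-dimensional coefficients that differ in $s$ coordinates, and the outcomes are bounded but otherwise arbitrary. Wei et al. estimate the target average causal effect with error of order $s\sqrt{\log(nd)/n}$ when $n_{\rm s}\gtrsim nd^2$. For analytic links, including the sigmoid, we construct an estimator with error of order $n^{-1/2}+s\log(nd)/n$ as soon as $n_{\rm s}\gtrsim d\log(nd)$. It needs no compatibility condition and no restriction on the shift between the bounded covariate distributions. Lower bounds show that, in polynomially high dimension, both the rate and the source sample size are optimal up to constants. The estimator searches over supports, so the improvement is statistical and not computational.

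## 1 Introduction

An observational study with many confounders and few subjects cannot learn its own treatment assignment mechanism, and weighting estimators of the Average Causal Effect (ACE) then break down. Often a second study exists in which treatment was assigned in almost the same way. Transfer Learning (TL) uses this source study to help the target study, although the two populations and their causal effects may differ. We ask how large the source has to be.

### 1.1 Motivating question

Wei et al. (2023) fit the propensity score (PS) on the source, correct it on the target with an $\ell_1$ penalty, and insert the result into the inverse probability weighted (IPW) estimator. Their main theorem bounds the error, up to $\log n$ terms, by

$$
s\sqrt{\frac{\log d}{n}}+sd\sqrt{\frac{\log d}{n_{\rm s}}}\qquad\text{in the regime}\quad n\gg s^2\log d,\quad n_{\rm s}\gg nd^2 .
$$

Their sepsis study has $d=34$, $n=758$ and $n_{\rm s}=1456$, whereas $nd^2$ is about $876{,}000$. It is natural to ask whether such a demand reflects the problem or the method.

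### 1.2 Literature

Sparse differences between regression coefficients were used for TL by Bastani (2021), Li et al. (2022) and Tian and Feng (2023). They are related to the dense-plus-sparse model of Chernozhukov et al. (2017). Recent causal work includes Wang et al. (2026), who transfer sparse outcome regressions, and Shirota (2026), who finds source-information thresholds under smoothness assumptions.

If the source coefficient were known, the problem would involve one domain and a sparse PS. For that case, the debiased IPW estimator of Wang and Shah (2020) attains the root-$n$ rate with arbitrary outcome regressions when $s=o(\sqrt n/\log d)$. Our balancing step adapts their idea; see also Athey et al. (2018).

For a dense logistic PS in one domain, Su et al. (2023) obtain the root-$n$ rate from about $d^{3/2}$ observations. Chen et al. (2024) treat proportional dimension under distributional assumptions on the design. Bias corrections of high order are developed by Robins et al. (2008) and Chang and Kuchibhotla (2026). We know of no work that corrects a dense coefficient to all orders while also selecting a sparse difference between domains.

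We borrow three further devices:

- Complex randomization that cancels unwanted powers appears in Stefanski (1989) and Kane et al. (2012).
- Our covering argument is the mistake-bound argument of Zhang (2002).
- Our lower bounds use moment matching on discrete covariates, as in Zeng et al. (2024), and sparse mixtures, as in Cai and Guo (2017).

### 1.3 Contribution

We show that order $d\log(nd)$ source observations give the error $n^{-1/2}+s\log(nd)/n$, which contains no source term. We also show that no polynomial rate is possible when $n+n_{\rm s}=o(d\log n)$.

Two features make the upper bound difficult. First, under covariate shift the source may be very inaccurate in the directions that matter to the target. The dense coefficient must therefore be fitted on both domains, jointly with the unknown difference. Second, our bias correction fails with polynomially small probability, which is too large for a union bound over $d^s$ supports. We resolve this with one exceptional event that serves all supports, and with an adjoint equation that separates selection error from dense noise.

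### 1.4 Notations

Put $\ell=\log(nd)$ and $K=s\ell$, where $n\ge2$ and $1\le s\le d$. Transpose, conjugate transpose and conjugate are written $w^{\rm T}$, $w^*$ and $\bar w$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a measure $\mu$, let $\mu[f]=\int f\,d\mu$. For a function $u$ and a set of units $\mathcal S$, let $u_i$ be the value at unit $i$ and $\|u\|_{\mathcal S}^2=\sum_{i\in\mathcal S}|u_i|^2$. Constants $c,C>0$ depend only on the link, its domain and the bounds in the assumptions.

## 2 Methodology

### 2.1 Background

A target subject has covariates $X\in\mathbb R^d$, treatment $Z\in\{0,1\}$ and potential outcomes $Y_0,Y_1$, of which $Y=Y_Z$ is observed. We assume that $(Y_0,Y_1)$ is independent of $Z$ given $X$. With $e(X)=\mathbb P(Z=1\mid X)$, the ACE is

$$
\tau=\mathbb E[Y_1-Y_0]=\mathbb E\Big[\frac{ZY}{e(X)}-\frac{(1-Z)Y}{1-e(X)}\Big].
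$$

### 2.2 Problem setup

We observe two independent i.i.d. samples. Label target units by $\iota=1$ and source units by $\iota=0$. In either domain the PS is $g(\theta)$, where

$$
\theta(x,\iota)=x^{\rm T}\beta_{\rm s}+\iota\,x^{\rm T}\Delta,\qquad \|\Delta\|_0\le s .
$$

The index $\theta$ takes values in a known compact interval $\mathcal I$. The known link $g$ is real analytic near $\mathcal I$, with $0<g<1$ and $g'>0$ on $\mathcal I$. Let $\mathcal I_\rho$ be the convex set of complex numbers within distance $\rho$ of $\mathcal I$. By compactness we can fix $\rho,\gamma,m_g,L>0$ such that $g$ is holomorphic near $\mathcal I_{2\rho}$ and, on that set,

$$
|g|,\,|1-g|\ge m_g,\qquad \operatorname{Re}g'\ge\gamma,\qquad |g|,|g'|,|g''|\le L,\qquad 40L\rho\le\gamma. \tag{1}
$$

Candidate indices have a complex dense part and a real sparse part:

$$
\mathcal W_k=\{(x,\iota)\mapsto x^{\rm T}w+\iota\,x^{\rm T}\delta:\ w\in\mathbb C^d,\ \delta\in\mathbb R^d,\ \|\delta\|_0\le k\}.
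$$

### 2.3 Proposed method

**Sample splitting.** If $n_{\rm s}>nd$, keep only $nd$ source units and redefine $n_{\rm s}$ accordingly. Let $m=\lfloor n/7\rfloor$ and $m_{\rm s}=\lfloor n_{\rm s}/5\rfloor$. Form four disjoint sets:

- two training blocks, each with $2m$ target and $2m_{\rm s}$ source units;
- a fold $\mathcal A$ with $m$ target units;
- a fold $\mathcal B$ with $2m$ target and $m_{\rm s}$ source units.

Write $\mathcal E=\mathcal A\cup\mathcal B$ for the held-out units.

**Pooled fit of the PS model.** From a training block take a Poisson$(m)$ number of target units and, independently, a Poisson$(m_{\rm s})$ number of source units. Call this sample $\mathcal S$. Give its units independent weights $\omega_j=2e^{{\rm i}\phi_j}$, where $\phi_j$ has density $(1+\cos\phi)/(2\pi)$ on $[-\pi,\pi]$. Then

$$
\mathbb E\,\omega=1,\qquad \mathbb E\,\omega^k=0\quad(k\ge2). \tag{2}
$$

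Let $\Theta$ be the set of $\vartheta\in\mathcal W_s$ whose values on $\mathcal S\cup\mathcal E$ lie in $\mathcal I_\rho$. Define

$$
\operatorname{gap}(\vartheta)=\max_{\vartheta'\in\Theta}\Big\{\operatorname{Re}\sum_{j\in\mathcal S}\omega_j\,\overline{(\vartheta'_j-\vartheta_j)}\,\big(z_j-g(\vartheta_j)\big)-\frac\gamma4\|\vartheta'-\vartheta\|_{\mathcal S}^2\Big\}.
$$

The fit $\hat\theta$ minimizes the gap over all $\vartheta\in\Theta$ that solve

$$
\sum_{j\in\mathcal S}\omega_j\,x_j\big(z_j-g(\vartheta_j)\big)=0. \tag{3}
$$

The vectors of values on $\mathcal S\cup\mathcal E$ form a compact set, so the extrema are attained when the constraints are feasible. Ties are broken by a measurable rule that uses $\mathcal E$ only through the unordered set of pairs $(x_i,\iota_i)$. The two blocks give fits $\hat\theta^{(1)}$ and $\hat\theta^{(2)}$.

**Balancing across both domains.** For $\vartheta\in\mathcal I_{2\rho}$, define the IPW summand and the working residual by

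$$
\varphi_i(\vartheta)=\frac{z_iy_i}{g(\vartheta)}-\frac{(1-z_i)y_i}{1-g(\vartheta)},\qquad R_i(\vartheta)=\frac{z_i-g(\vartheta)}{g'(\vartheta)} .
$$

Set $a_i=\operatorname{Re}\varphi_i'(\hat\theta^{(1)}_i)$ for $i\in\mathcal A$. Choose real numbers $(a_i)_{i\in\mathcal B}$ to minimize

$$
\|a\|_\infty+\frac{\|a\|}{\sqrt m}+\frac1{\sqrt K}\ \sup_{u\in\mathcal W_{2s},\ \|u\|_{\mathcal E}\le1}\Big|\sum_{i\in\mathcal E}a_iu_i\Big|. \tag{4}
$$

This choice does not use the treatments or outcomes in $\mathcal B$.

**Estimation of the ACE.** The transfer-learned balanced (TLB) estimator is

$$
\hat\tau_{\rm TLB}=\frac1m\operatorname{Re}\Big\{\sum_{i\in\mathcal A}\varphi_i(\hat\theta_i^{(2)})-\sum_{i\in\mathcal B}a_iR_i(\hat\theta^{(2)}_i)\Big\}, \tag{5}
$$

truncated to $[-2M_Y,2M_Y]$, where $M_Y$ bounds the outcomes. We output $0$ if $m=0$, if a Poisson count exceeds its block, or if (3) has no solution in $\Theta$.

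## 3 Theoretical Analysis

This section gives the results and their meaning. Formal statements and proofs are in the appendices.

**Main theoretical results.** Suppose that covariates and outcomes are bounded and that the source second-moment matrix has eigenvalues bounded below. If $n_{\rm s}\ge C_0\,d\log(nd)$, then with probability at least $1-1/n$,

$$
|\hat\tau_{\rm TLB}-\tau|=\mathcal O\Bigg(\underbrace{\sqrt{\frac{\log n}{n}}}_{\text{sampling error}}+\underbrace{\frac{s\log(nd)}{n}}_{\text{selection error}}\Bigg).
$$

In expectation, the first term is $n^{-1/2}$.

| | Wei et al. (2023), Theorem 1 | Theorem 1 below |
|---|---|---|
| Error at confidence $1-1/n$ | $s\sqrt{\ell/n}$ | $\sqrt{\log n/n}+s\ell/n$ |
| Source sample size | $nd^2$ | $d\ell$ |
| Target size for consistency | $n\gg s^2\ell$ | $n\gg s\ell$ |
| Compatibility condition | required | not required |
| Link (slope bounded below) | Lipschitz | analytic |
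| Computation | convex | search over supports |

**Interpretations.** By (2), holomorphic functions of the weighted sample behave like martingales. This removes the bias caused by the dense coefficient to all orders. What remains is a selection error $u\in\mathcal W_{2s}$ with $\|u\|_{\mathcal E}^2=\mathcal O(K)$. Program (4) reduces its first-order effect to $\mathcal O(K/n)$, the size of its second-order effect. Fitting and balancing on the pooled domains keeps the covariate shift out of the bound.

**Additional results on optimality.** Let $n\le d\le n^A$ for a fixed $A$, and let $s\le d^{1/3}$. For each $\varepsilon\in(0,1/4)$ and large $n$, Theorem 1 (Appendix A) and Theorem 2 (Appendix B) show that the minimax mean absolute error $\mathfrak R$ satisfies

$$
\mathfrak R\ge n^{-\varepsilon}\quad\text{if } n_{\rm s}\le c_\varepsilon\, d\log n,
\qquad
\mathfrak R\asymp\min\Big\{1,\frac1{\sqrt n}+\frac{s\log d}{n}\Big\}\quad\text{if } n_{\rm s}\ge C_A\,d\log n .
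$$

Beyond this threshold, even exact knowledge of $\beta_{\rm s}$ would improve only the constant. Theorem 2 also shows that our conclusion is false for general Lipschitz links, so some additional smoothness is necessary.

## 4 Conclusion and Discussion

For transferring a dense propensity model in polynomially high dimension, a source of order $d\log n$ is both necessary and sufficient. The result has limits. The estimator needs $s$ and $\mathcal I$, its constants are not optimized, and we give no efficient algorithm for it. We do not treat transfer of outcome regressions. When $\log d\gg\log n$, a gap remains between the necessary size $d\log n$ and the sufficient size $d\log(nd)$.

## Appendix A: Non-Asymptotic Recovery Guarantee for TLB

### A.1 Guarantee for the pooled PS fit

**Assumption 1.** In both domains, $\|X\|_\infty\le M_X$ almost surely.

**Assumption 2.** In the source domain, $\mathbb E[XX^{\rm T}]\succeq\psi I$ for some $\psi>0$.

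Wei et al. impose this bound on the sample matrix. If their version holds with probability at least $1/2$, taking expectations gives ours with $\psi/2$.

**Assumption 3.** The model of Section 2.2 holds, with $\theta\in\mathcal I$ almost surely in both domains.

The sigmoid, exponential and linear links considered by Wei et al. are all analytic. For the sigmoid, their strong convexity assumption already requires a bounded index.

Call an event *negligible* if its probability is at most $C(nd)^{-3}$.

**Lemma 1 (Expansion of the fit).** *Under Assumptions 1–3, there are constants $C_0,C$ such that the following holds when $n\ge C_0K$ and $n_{\rm s}\ge C_0d\ell$. For either training block there is a random $u\in\mathcal W_{2s}$, determined by that block, its randomization and the held-out covariates, with*

$$
\max_{i\in\mathcal E}|u_i|\le C,\qquad \|u\|_{\mathcal E}^2\le CK .
$$

*Let $F_i$, $i\in\mathcal E$, be holomorphic near $\mathcal I_{2\rho}$, with $\|F_i\|:=\sup_{\mathcal I_{2\rho}}|F_i|\le1$. They may depend on all data and randomization outside the block. For every $\kappa\ge1$, outside a negligible event and an event of probability at most $4e^{-\kappa}$, the fit exists and*

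$$
\Big|\sum_{i\in\mathcal E}\big\{F_i(\hat\theta_i)-F_i(\theta_i)-F_i'(\theta_i)u_i\big\}\Big|\le CK+C\Big(\kappa\sum_{i\in\mathcal E}\|F_i\|^2\Big)^{1/2}. \tag{6}
$$

### A.2 Guarantee for the TLB estimator

**Assumption 4.** In the target domain, $|Y_0|,|Y_1|\le M_Y$ almost surely.

**Lemma 2 (Balance).** *Under the conditions of Lemma 1 and Assumption 4, the minimum in (4) is at most $C$ outside a negligible event.*

**Theorem 1.** *Under Assumptions 1–4, there are constants $C_0,C$ such that, if $n_{\rm s}\ge C_0\,d\log(nd)$, then for every $\kappa\ge1$,*

$$
\mathbb P\Big(|\hat\tau_{\rm TLB}-\tau|\le C\Big\{\sqrt{\frac\kappa n}+\frac{s\log(nd)}n\Big\}\Big)\ge1-8e^{-\kappa}-n^{-2}.
$$

*In particular, $\mathbb E|\hat\tau_{\rm TLB}-\tau|\le C\min\{1,\ n^{-1/2}+s\log(nd)/n\}$.*

Taking $\kappa=\log(16n)$ gives the statement in Section 3.

### A.3 Proofs

We use three standard inequalities.

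**(F) Freedman.** Let a martingale of $k\times k$ Hermitian matrices start at $0$, with increments of norm at most $b$ and predictable variation of norm at most $\sigma^2$. Its norm ever exceeds $r$ with probability at most $2k\exp\{-r^2/(2\sigma^2+2br)\}$. We use this in discrete time (Tropp, 2011) and, for $k=1$, in continuous time (van de Geer, 1995).

**(T) Talagrand.** Consider a separable family of sums of independent centered terms bounded by $b$, each sum having variance at most $\sigma^2$. The supremum $W$ of their absolute values satisfies $W\le C(\mathbb EW+\sigma\sqrt\kappa+b\kappa)$ with probability at least $1-e^{-\kappa}$ (Klein and Rio, 2005).

**(S) Self-normalization.** Let $M$ be a real compensated jump martingale starting at $0$. Write $[M]$ for its sum of squared jumps and $\langle M\rangle$ for its predictable variation. Then

$$\mathbb P\big(M_1\ge\sqrt{2\kappa r},\ [M]_1+\langle M\rangle_1\le r\big)\le e^{-\kappa}.$$

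Indeed, $e^{x-x^2/2}\le1+x+x^2/2$ makes $\exp\{\lambda M-\lambda^2([M]+\langle M\rangle)/2\}$ a supermartingale (Barlow et al., 1986).

**Reduction to finite support.** Let $Q=(nd)^{10}$. Draw $Q$ covariates from each domain, and sample the study from these two lists with replacement, keeping the conditional laws given $X$. No list entry is used twice outside a negligible event, and without repetitions the data have their original law.

Outside another negligible event, the source list has second-moment matrix at least $\psi I/2$, by (F). Under Assumption 4, the ACE of the target list is also within $1/n$ of $\tau$, by Hoeffding's inequality. We therefore condition on the lists and assume that each covariate law has at most $Q$ support points. The auxiliary function $u$ of Lemma 1 is constructed under this coupling.

**Normalization.** A unit is $o=(x,\iota,z)$. Let $\nu_{\rm s}$ be $m_{\rm s}$ times the law of a source unit, and let $\nu$ be $\nu_{\rm s}$ plus $m$ times the law of a target unit. Its mass is $N=m+m_{\rm s}\le nd$. Every support point of either domain satisfies

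$$
x^{\rm T}\nu[xx^{\rm T}]^{-1}x\le x^{\rm T}\nu_{\rm s}[xx^{\rm T}]^{-1}x\le v:=\frac{2M_X^2d}{\psi m_{\rm s}} . \tag{7}
$$

Unless stated otherwise, we write linear functions $x^{\rm T}w$ in coordinates where $\nu[xx^{\rm T}]=I$, so that $\|x\|^2\le v$. Sparsity always refers to the original coordinates.

We first choose a small constant $\epsilon$, and then take $C_0$ so large that $v\ell\le\epsilon^5$. Constants do not depend on $\epsilon$ until it is fixed in Step 6. By (F), outside a negligible event the Poisson counts are within 10% of their means and

$$
\sum_{\mathcal S}x_jx_j^{\rm T}\preceq\tfrac54I,\qquad \sum_{\mathcal E}x_ix_i^{\rm T}\preceq4I,\qquad \sum_{j\in\mathcal S:\,\iota_j=0}x_jx_j^{\rm T}\succeq\tfrac14\nu_{\rm s}[xx^{\rm T}]. \tag{8}
$$

#### Proof of Lemma 1

In Steps 1–4 we condition on everything outside the block and assume the middle bound in (8). By Cauchy's estimate, the first three derivatives of $F_i$ are bounded by $C\|F_i\|$ on $\mathcal I_\rho$, and $g'''$ is bounded there.

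**Step 1: the oracle root and its adjoint.** Put $|b|_\infty=\max_x|x^{\rm T}b|$, with the maximum over all support points. For a complex measure $\mu$ on the finite set of units, let

$$S_\mu(b)=\mu\big[x\{z-g(\theta+x^{\rm T}b)\}\big].$$

Call $\mu$ *regular* if $|\mu|[xx^{\rm T}]\prec5I$ and $\operatorname{Re}\mu[g'(\theta)xx^{\rm T}]\succ\gamma I/4$.

Let $\mu$ be regular and $|b|_\infty,|b'|_\infty<\rho$. Then $S_\mu(b)-S_\mu(b')=\mu[\tilde g\,xx^{\rm T}](b'-b)$, where $|\tilde g-g'(\theta)|\le L\rho$. By (1), every such matrix satisfies

$$
\operatorname{Re}w^*\mu[\tilde g\,xx^{\rm T}]w\ge(\gamma/4-5L\rho)\|w\|^2\ge\gamma\|w\|^2/8, \tag{9}
$$

so its inverse has norm at most $8/\gamma$.

Let $\mathcal U$ be the set of regular $\mu$ for which $S_\mu$ has a root with $|b|_\infty<\rho$. By (9) this root $b=b(\mu)$ is unique. By the implicit function theorem, $\mathcal U$ is open and $b(\mu)$ is holomorphic. The following are then holomorphic on $\mathcal U$ too:

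$$
H=\mu[g'(\theta+x^{\rm T}b)xx^{\rm T}],\qquad \zeta_i=F_i'(\theta_i+x_i^{\rm T}b)-F_i'(\theta_i),\qquad \alpha=H^{-1}\sum_{\mathcal E}\zeta_ix_i .
$$

Let $\mathcal K\subset\mathcal U$ be defined by

$$
|\mu|[xx^{\rm T}]\preceq4I,\qquad \operatorname{Re}\mu[g'(\theta)xx^{\rm T}]\succeq\gamma I/2,\qquad |b|_\infty\le\rho/2,\qquad|\alpha|_\infty\le1 .
$$

This set is closed, because its roots lie in a compact set. It contains $\nu$, where $b=\alpha=0$.

**Step 2: the effect of one unit.** Fix $\mu\in\mathcal K$, a unit $o$ with covariate $x_o$, and $|\omega|\le2$. A superscript $+$ denotes evaluation at $\mu^+=\mu+\omega\delta_o$. Write $p=b^+-b$ and $q=\alpha^+-\alpha$.

Since $v$ is small, the segment from $\mu$ to $\mu^+$ consists of regular measures. At any of its points in $\mathcal U$, the root $b'$ satisfies $\|b'-b\|\le(8/\gamma)\|S_\mu(b')\|\le C\sqrt v$. Hence $|b'|_\infty\le\rho/2+Cv\le3\rho/4$. The part of the segment in $\mathcal U$ is thus both open and closed, and so $\mu^+\in\mathcal U$.

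Next, $H^+q=\sum_{\mathcal E}(\zeta_i^+-\zeta_i)x_i-(H^+-H)\alpha$. As $|\alpha|_\infty\le1$, the right side has norm at most $C\|p\|+C\sqrt v$. Therefore

$$
\|p\|+\|q\|\le C\sqrt v,\qquad|\alpha^+|_\infty\le2. \tag{10}
$$

Let $\int$ denote integration over $(o,\omega)$ against the product of $\nu$ and the law of the weights. Put

$$\eta(x)=|x^{\rm T}p|+|x^{\rm T}q|,\qquad V=\sup_{\|w\|=1}\int\big(|w^{\rm T}p|^2+|w^{\rm T}q|^2\big)<\infty .$$

Let $\lambda$ be a positive measure on a finite list of units, repetitions allowed, with $\lambda[xx^{\rm T}]\preceq CI$. Let $f$ be a fixed function on the list. Cauchy–Schwarz and (10) give

$$
\int\big(\lambda[|f|\eta^2]\big)^2\le\int\lambda[\eta^2]\,\lambda[|f|^2\eta^2]\le Cv^2V\,\lambda[|f|^2]. \tag{11}
$$

Take $\lambda_0=|\mu|+\sum_{\mathcal E}\delta_{o_i}$. Taylor expansion of the equations defining $b^+$ and $\alpha^+$ gives

$$
Hp=c_1x_o+\lambda_0[\mathcal O(\eta^2)x],\qquad Hq=c_2x_o+Gp+\lambda_0[\mathcal O(\eta^2)x].
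$$

Here $|c_1|,|c_2|\le C$, and

$$G=\sum_{\mathcal E}F_i''(\theta_i+x_i^{\rm T}b)x_ix_i^{\rm T}-\mu\big[g''(\theta+x^{\rm T}b)(x^{\rm T}\alpha)xx^{\rm T}\big]$$

has bounded norm and does not depend on $(o,\omega)$.

Multiply both equations by $w^{\rm T}H^{-1}$, and use $\int x_ox_o^{\rm T}=I$ and (11). The first equation bounds the $p$-part of $V$ by $C+Cv^2V$. The second then gives the same bound for the $q$-part. Since $v$ is small, $V\le C$.

Suppose now that each entry of the list carries a quantity $\Psi$, a holomorphic function of $(x^{\rm T}b,x^{\rm T}\alpha)$. Assume that its values and first two derivatives are bounded by $C$ on $\{|x^{\rm T}b|\le\rho,\ |x^{\rm T}\alpha|\le2\}$. Expanding to first order and using (10), (11) and $V\le C$ yields

$$
\lambda[|\Psi^+-\Psi|^2]\le Cv,\qquad\int\big|\lambda[f(\Psi^+-\Psi)]\big|^2\le C\lambda[|f|^2]. \tag{12}
$$

**Step 3: holomorphic functionals are martingales.** Give the units of $\mathcal S$ independent uniform times, ordered as $T_1<\dots<T_J$. Ignoring the negligible event that a count exceeds its block, they form a Poisson process on $[0,1]$ with mark intensity $\nu$. Set

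$$\mu_t=(1-t)\nu+\sum_{T_j\le t}\omega_j\delta_{o_j}.$$

Let $T$ be the infimum of the times at which $\mu_t\notin\mathcal K$ or $\sum_{T_j\le t}x_jx_j^{\rm T}\not\preceq2I$, with $T=1$ if there are none. By Step 2 and the closedness of $\mathcal K$, we have $\mu_{t\wedge T}\in\mathcal U$.

Let $\Phi$ be holomorphic on $\mathcal U$ and let $\mu\in\mathcal K$. The power series of $\omega\mapsto\Phi(\mu+\omega\delta_o)$ converges uniformly on $|\omega|\le2$. So (2) gives

$$\int\{\Phi(\mu+\omega\delta_o)-\Phi(\mu)\}=D\Phi(\mu)[\nu].$$

Between jumps, $\Phi(\mu_t)$ has derivative $-D\Phi(\mu_t)[\nu]$. Thus $\Phi(\mu_{t\wedge T})-\Phi(\nu)$ is a compensated sum of jumps. In all our uses the jumps are bounded, so it is a martingale.

By Step 2, the martingales $x^{\rm T}b$ and $x^{\rm T}\alpha$ have jumps and predictable variation at most $Cv$. By (F), they stay below $\rho/4$ in modulus for all support points, except with probability $CQe^{-c/v}$. This is negligible.

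Given the times, with $J\le2N$, (F) also shows that outside a negligible event

$$\max_{k\le J}\Big\|\sum_{j\le k}\operatorname{Re}(\omega_j)g'(\theta_j)x_jx_j^{\rm T}-\frac kN\nu[g'(\theta)xx^{\rm T}]\Big\|\le\frac\gamma8 .$$

Moreover, $\sup_t|\#\{j:T_j\le t\}/N-t|\le\gamma/(8L)$ outside a negligible event. Together with (8), these bounds give $\operatorname{Re}\mu_t[g'(\theta)xx^{\rm T}]\succeq3\gamma I/4$ and $|\mu_t|[xx^{\rm T}]\preceq3.5I$ for all $t$.

Hence $\mu_T$ is interior to $\mathcal K$, and right-continuity forces $T=1$. The *oracle fit*

$$\theta^\circ=\theta+x^{\rm T}b(\mu_1)$$

then belongs to $\Theta$ and solves (3). It does not depend on the $F_i$.

**Step 4: Gaussian tails at every level.** Consider

$$M(\mu)=\mu[f\Psi]+\sum_{\mathcal E}f_i\Psi_i,$$

where $\Psi,\Psi_i$ are as in (12), the coefficients $f,f_i$ are fixed, and $M(\nu)=0$. Write $\partial_j$ for the increment at time $T_j$, and define

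$$
\mathbf f=\big(\sqrt{\nu(o)}f(o)\big)_o\oplus\big(f(o_k)\big)_{k\le J}\oplus(f_i)_{i\in\mathcal E},
$$

$$
\mathbf Y_j=\big((1-T_j)\sqrt{\nu(o)}\,\partial_j\Psi(o)\big)_o\oplus\big(\mathbf 1\{k<j\}\,\omega_k\,\partial_j\Psi(o_k)\big)_{k\le J}\oplus(\partial_j\Psi_i)_{i\in\mathcal E}.
$$

Set $\mathbf Y_j=0$ if $T_j>T$. For $T_j\le T$, the jump of $M$ is $\omega_jf(o_j)\Psi^+(o_j)+\mathbf f^{\rm T}\mathbf Y_j$.

Condition on the times, with $J\le2N$. By (12), $\|\mathbf Y_j\|^2\le Cv$, and the expectation of $\mathbf Y_j\mathbf Y_j^*$ given the earlier marks is at most $CI/N$. The dimension is at most $CQ$. So (F) gives $\sum_j\mathbf Y_j\mathbf Y_j^*\preceq CI$ outside a negligible event.

Let $\mathcal N$ be the union of this event and those of Step 3. The key point is that $\mathcal N$ does not depend on the coefficients. Off $\mathcal N$ we have $[M]_1\le C\|\mathbf f\|^2$, and (12) gives $\langle M\rangle_1\le C\|\mathbf f\|^2$. Applying (S) to $\pm\operatorname{Re}M$ and $\pm\operatorname{Im}M$, we obtain

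$$
\mathbb P\big(|M(\mu_1)|>C\sqrt{\kappa r},\ \|\mathbf f\|^2\le r,\ \mathcal N^c\big)\le4e^{-\kappa}\qquad\text{for all }\kappa,r>0. \tag{13}
$$

We will use (13) for three functionals, each of which vanishes at $\nu$:

$$
\begin{aligned}
M^1_f&=\mu\big[\bar f\{z-g(\theta+x^{\rm T}b)\}\big],\\
M^2_f&=\sum_{\mathcal E}f_i\zeta_i-\mu\big[f\,g'(\theta+x^{\rm T}b)\,x^{\rm T}\alpha\big],\\
M^3&=\sum_{\mathcal E}\{F_i(\theta_i+x_i^{\rm T}b)-F_i(\theta_i)\}.
\end{aligned}
$$

In the first two, $f$ is a function of $(x,\iota)$. Both vanish identically when $f=x^{\rm T}w$, by the definitions of $b$ and $\alpha$. In $M^3$ the coefficients are $f=0$ and $f_i=\|F_i\|$.

**Step 5: uniform bounds over the candidates.** Let $D=|\mathcal I|+2\rho+2$. Call $u=x^{\rm T}w+\iota x^{\rm T}\delta\in\mathcal W_{2s}$ *admissible* if $|u|\le D-1$ on $\mathcal S\cup\mathcal E$. Differences of elements of $\Theta$ are admissible. Define

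$$\operatorname{size}(u)=\nu_{\rm s}[|x^{\rm T}w|^2]+\nu[\min(|u|,D)^2].$$

The *level* $r$ of $u$ is the least number $2^kK/\epsilon^3$, $k\ge0$, that is at least its size. By (8), admissible functions have size at most $CN$, so only levels $r\le Q$ matter.

*Covering.* Give each $u$ of size at most $r$ a label with two parts.

For the first part, use coordinates with $\nu_{\rm s}[xx^{\rm T}]=I$. Then $\|w\|^2\le r$, and $\|x\|^2\le v$ by (7). Start at $w'=0$. While some support point has $|x^{\rm T}(w-w')|>\epsilon/2$, choose $\sigma\in\{\pm1,\pm{\rm i}\}$ with $\operatorname{Re}\{\bar\sigma x^{\rm T}(w-w')\}\ge\epsilon/4$, and add $\sigma\epsilon x/(4v)$ to $w'$. Each move lowers $\|w-w'\|^2$ by at least $\epsilon^2/(16v)$. The final $w'$ is the first part of the label, and it has at most $(8Q+1)^{16vr/\epsilon^2}$ possible values.

The second part lists the indicators $\mathbf 1\{x^{\rm T}\delta>k/Q\}$ over target support points $x$ and integers $|k|\le Q^2$. Since $B$ affine functions on $\mathbb R^{2s}$ produce at most $(B+1)^{2s}$ such patterns, this part has at most $(4dQ^3)^{2s}$ values.

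Choose one representative $\tilde u=x^{\rm T}\tilde w+\iota x^{\rm T}\tilde\delta$ per label. Let $f$ be its pointwise projection onto the disc of radius $D$. These functions form a nonrandom family $\mathcal F_r$ with

$$\log|\mathcal F_r|\le CK+Cv\ell r/\epsilon^2\le C\epsilon^3r .$$

So a union of events of probability $Ce^{-\epsilon^2r}$, taken over all levels and all $f\in\mathcal F_r$, is negligible.

Let $\tilde u$ represent $u$, and put $h=x^{\rm T}(w-\tilde w)$. Then $|h|\le\epsilon$ everywhere. At a target point where $\min(|u|,|\tilde u|)\le D$, one of $|x^{\rm T}\delta|,|x^{\rm T}\tilde\delta|$ is at most $D+\sqrt{vr}<Q-1$. The common label therefore gives $|u-\tilde u-h|\le1/Q$. At source points this difference is zero. Considering separately the points where $|u|$ or $|\tilde u|$ exceeds $D$, we get everywhere

$$
|h|\le\min(|u|,D)+\min(|\tilde u|,D)+1/Q,\qquad \min(|u|,D)\le2|f+h|+1/Q. \tag{14}
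$$

Consequently, for admissible $u$,

$$
\nu[|f|^2]\le r,\qquad\nu[|h|^2]\le9r,\qquad|u-f-h|\le1/Q\ \text{ on }\mathcal S\cup\mathcal E. \tag{15}
$$

*Concentration.* Given the Poisson counts, each of $\mathcal S$ and $\mathcal E$ is a sample of independent units with mean measure between $\nu/2$ and $3\nu$. Let $\chi_j$ be either $1$ or, on $\mathcal S$, the centered variable $(\operatorname{Re}\omega_j-1)g'(\theta_j)$. We claim that, outside a negligible event,

$$
\Big|\sum_j\chi_j|f_j+h_j|^2-\mathbb E\sum_j\chi_j|f_j+h_j|^2\Big|\le C\epsilon r \tag{16}
$$

for both samples, all levels $r$, all $f\in\mathcal F_r$, and all linear $h$ with $|h|\le\epsilon$ and $\nu[|h|^2]\le9r$. Expand the square.

- For the $|f|^2$ term, (F) gives deviation at most $C\epsilon r$ except with probability $2e^{-\epsilon^2r}$.
- For the $|h|^2$ term, (F) gives $\|\sum_j(\chi_jx_jx_j^{\rm T}-\mathbb E\chi_jx_jx_j^{\rm T})\|\le\epsilon$ outside a single negligible event.
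- For the cross term, the expected supremum over $h$ is at most $C\sqrt r\,(\nu[|f|^2\|x\|^2])^{1/2}\le C\sqrt v\,r$. The summands are bounded and the variances are at most $Cr$. So (T) with $\kappa=\epsilon^2r$ gives $C\epsilon r$.

The union bound proves (16).

By (15) and (16), the squared norms of $u$ and $f$ on $\mathcal S\cup\mathcal E$ are at most $Cr$. Conversely, (8) and (14)–(16) give $\operatorname{size}(u)\le20\|u\|_{\mathcal S}^2+C\epsilon r$. Unless $r=K/\epsilon^3$, the size exceeds $r/2$. For small $\epsilon$, every admissible $u$ therefore satisfies

$$
\|u\|^2_{\mathcal S\cup\mathcal E}\le Cr,\qquad r\le80\|u\|_{\mathcal S}^2+K/\epsilon^3. \tag{17}
$$

Apply (13) with $\kappa=\epsilon^2r$ to every $f\in\mathcal F_r$, noting that $\|\mathbf f\|^2\le Cr$. The functionals $M^1$ and $M^2$ vanish on $h$. So (15) gives, at $\mu_1$ and for all admissible $u$,

$$
|M^1_u|+|M^2_u|\le C\epsilon r. \tag{18}
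$$

*Monotonicity.* Let $\vartheta\in\Theta$ and $u=\vartheta-\theta^\circ$. With $\pi$ the projection of $\mathbb C$ onto $\mathcal I$, put

$$\Gamma_j(\xi)=\int_0^1g'\big(\pi(\theta_j+t\xi)\big)\,dt .$$

This function is real, at least $\gamma$, and $L$-Lipschitz. Since $|\theta_j^\circ+tu_j-\pi(\theta_j+tu_j)|\le2\rho$, we have

$$|g(\vartheta_j)-g(\theta_j^\circ)-u_j\Gamma_j(u_j)|\le2L\rho|u_j| .$$

Write $|\xi|^2\Gamma_j(\xi)=|\xi|^2g'(\theta_j)+k_j(\xi)$. Then

$$|k_j(\xi)|\le L|\xi|^3,\qquad |k_j(\xi)-k_j(\xi')|\le3L\max(|\xi|,|\xi'|)^2|\xi-\xi'| .$$

As $|u_j-f_j|\le2\epsilon$, it follows that $\sum_{\mathcal S}|k_j(u_j)-k_j(f_j)|\le C\epsilon r$. By (F) and the union bound, $|\sum_{\mathcal S}(\operatorname{Re}\omega_j-1)k_j(f_j)|\le C\epsilon r$. The remaining quadratic part is covered by (16) with the centered multiplier. Hence

$$\Big|\sum_{\mathcal S}(\operatorname{Re}\omega_j-1)|u_j|^2\Gamma_j(u_j)\Big|\le C\epsilon r .$$

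Because $|\omega_j|=2$ and $4L\rho\le\gamma/10$, we conclude that

$$
\operatorname{Re}\sum_{\mathcal S}\omega_j\bar u_j\{g(\vartheta_j)-g(\theta_j^\circ)\}\ge\tfrac9{10}\gamma\|u\|_{\mathcal S}^2-C\epsilon r. \tag{19}
$$

**Step 6: conclusion.** By (17), we can now fix $\epsilon$ so that the terms $C\epsilon r$ in (18) and (19) are at most $\gamma\|u\|_{\mathcal S}^2/5+CK$. The bound on $M^1$ gives $\operatorname{gap}(\theta^\circ)\le CK$. So $\hat\theta$ exists and $\operatorname{gap}(\hat\theta)\le CK$.

Put $u=\hat\theta-\theta^\circ$. Test each of these two gaps at the other point and add:

$$\operatorname{Re}\sum_{\mathcal S}\omega_j\bar u_j\{g(\hat\theta_j)-g(\theta^\circ_j)\}\le\tfrac\gamma2\|u\|_{\mathcal S}^2+CK .$$

With (19), this gives $\|u\|_{\mathcal S}^2\le CK$. Then (17) gives $r\le CK$ and $\|u\|^2_{\mathcal E}\le CK$. On the negligible event where $u$ is undefined or this last bound fails, set $u=0$. This definition does not involve the $F_i$.

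By Taylor's formula, the sum in (6) equals $M^3+\sum_{\mathcal E}\zeta_iu_i+\mathcal O(K)$. The term $M^3$ is bounded by (13). For the next term, write

$$\sum_{\mathcal E}\zeta_iu_i=M^2_u+\sum_{\mathcal S}\omega_j(x_j^{\rm T}\alpha)\,g'(\theta_j^\circ)u_j .$$

Here $|M_u^2|\le CK$ by (18). Both $\hat\theta$ and $\theta^\circ$ solve (3), so

$$\sum_{\mathcal S}\omega_j(x_j^{\rm T}\alpha)\{g(\hat\theta_j)-g(\theta_j^\circ)\}=0 .$$

Since $|\alpha|_\infty\le1$, Taylor's formula now gives $|\sum_{\mathcal S}\omega_j(x_j^{\rm T}\alpha)g'(\theta_j^\circ)u_j|\le L\|u\|_{\mathcal S}^2\le CK$. This proves (6). ∎

#### Proof of Lemma 2

It suffices to exhibit one good vector $a$, and this comparison vector may use all the data. Split $\mathcal B$ into $\mathcal B_1$, with $m$ target units, and $\mathcal B_2$, with the rest. Let $\mathbf X_1$ and $\mathbf X_2$ be the design matrices of $\mathcal A\cup\mathcal B_1$ and $\mathcal B_2$.

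By (F), outside a negligible event, $\mathbf X_1^{\rm T}\mathbf X_1\preceq4I$ and $\mathbf X_2^{\rm T}\mathbf X_2\succeq I/2$. Hence

$$W=\mathbf X_2(\mathbf X_2^{\rm T}\mathbf X_2)^{-1}\mathbf X_1^{\rm T}$$

has bounded norm, and its rows have norm at most $C\sqrt v$.

On $\mathcal B_1$ put $a_i=-\operatorname{Re}\varphi_i'(\hat\theta_i^{(1)})$. On $\mathcal B_2$ put $a_{\mathcal B_2}=-Wa_{\mathcal A\cup\mathcal B_1}$. Then $\sum_{\mathcal E}a_ix_i=0$.

Pair the units of $\mathcal A$ with those of $\mathcal B_1$. Condition on the unordered pairs, on $\mathcal B_2$, and on the first training block with its randomization. This fixes $\hat\theta^{(1)}$, and the assignments within pairs are independent uniform signs $\sigma\in\{\pm1\}^m$.

Index coordinates by the units themselves. Then $a_{\mathcal A\cup\mathcal B_1}=E_1\sigma$, where $E_1$ has bounded columns with disjoint supports. So $a=E\sigma$ for a fixed matrix with $\|E\|\le C$. It follows that $\|a\|\le C\sqrt m$. By Hoeffding's inequality, $\|a\|_\infty\le C+C\sqrt{v\ell}$ outside a negligible event.

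For $S\subset\{1,\dots,d\}$ with $|S|\le2s$, consider the real functions $x^{\rm T}w+\iota x^{\rm T}\delta$ with $\delta$ supported on $S$, as a subspace of $\mathbb R^{\mathcal E}$. Let $\Pi_S$ project onto the orthogonal complement of the linear functions within this subspace. Its rank is at most $2s$.

Apply Hoeffding's inequality on a $1/2$-net of the unit sphere of its range, which needs at most $5^{2s}$ points, and take a union over $S$. This gives $\max_S\|\Pi_Sa\|\le C\sqrt K$ outside a negligible event. Since $a$ is orthogonal to all linear functions,

$$\Big|\sum_{\mathcal E}a_iu_i\Big|\le C\sqrt K\,\|u\|_{\mathcal E}\qquad\text{for all }u\in\mathcal W_{2s}.\qquad∎$$

#### Proof of Theorem 1

If $n<C_0K$, the truncation in (5) proves the claim. Otherwise, work on the event of Lemma 2. Set $F_i=\varphi_i$ on $\mathcal A$ and $F_i=-a_iR_i$ on $\mathcal B$, and set all $F_i=0$ off that event. Then $\|F_i\|\le C$ and $\sum_{\mathcal E}\|F_i\|^2\le Cm$, and these functions do not involve the second training block.

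After rescaling by a constant, Lemma 1 for that block gives

$$
\sum_{\mathcal E}F_i(\hat\theta^{(2)}_i)=\sum_{\mathcal A}\varphi_i(\theta_i)-\sum_{\mathcal B}a_iR_i(\theta_i)+\sum_{\mathcal E}F_i'(\theta_i)u_i+\mathcal O\big(K+\sqrt{\kappa m}\big). \tag{20}
$$

The first sum on the right has bounded i.i.d. terms with mean $\tau$. The second has independent centered terms, conditionally on everything except the treatments and outcomes in $\mathcal B$. By Hoeffding's inequality, their difference is $m\tau+\mathcal O(\sqrt{\kappa m})$ except with probability $4e^{-\kappa}$.

Since $R_i'=-1-(z_i-g)g''/(g')^2$, the third sum equals

$$
\sum_{\mathcal E}a_iu_i+\sum_{\mathcal B}a_iu_i\,\frac{g''(\theta_i)}{g'(\theta_i)^2}\{z_i-g(\theta_i)\}-\sum_{\mathcal A}u_i\operatorname{Re}\{\varphi_i'(\hat\theta_i^{(1)})-\varphi_i'(\theta_i)\}.
$$

Each of these terms is $\mathcal O(K)$ outside a negligible event.

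- The first is at most $C\sqrt K\|u\|_{\mathcal E}\le CK$, by Lemma 2.
- In the second, neither $a$ nor $u$ uses the treatments in $\mathcal B$. Hoeffding's inequality bounds it by $C\sqrt\ell\,\|u\|_{\mathcal E}\le CK$.
- For the third, $u$ does not involve the first training block. Apply Lemma 1 to that block with $\kappa=3\ell$. Use, in turn, the functions $(\operatorname{Re}u_i)\varphi_i'$ and $(\operatorname{Im}u_i)\varphi_i'$ on $\mathcal A$, with zero on $\mathcal B$, and take real parts. If $u^{(1)}$ is the function supplied by the lemma, the term is at most $C(\|u\|_{\mathcal E}\|u^{(1)}\|_{\mathcal E}+K+\sqrt\ell\,\|u\|_{\mathcal E})\le CK$.

Divide (20) by $m\ge n/8$. Taking the real part and truncating cannot increase the error. The negligible events have total probability at most $n^{-2}$ when $C_0$ is large, which proves the tail bound. Integrating it, and using $|\hat\tau_{\rm TLB}-\tau|\le4M_Y$, gives the bound in expectation. ∎

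## Appendix B: Minimax Lower Bounds

### B.1 Limits for every estimator

Let $\mathcal I$ have nonempty interior, and normalize so that $M_X\ge\sqrt2$, $\psi\le1$ and $M_Y\ge1$. Define $\mathfrak R=\inf_{\hat\tau}\sup\mathbb E|\hat\tau-\tau|$. The infimum is over all estimators, randomized or not, and the supremum is over all models satisfying Assumptions 1–4.

**Theorem 2.**

*(I) For every $\varepsilon\in(0,1/4)$ there is $c_\varepsilon>0$ such that, for large $n$, the condition $n+n_{\rm s}\le c_\varepsilon d\log n$ implies $\mathfrak R\ge n^{-\varepsilon}$. This holds even if $\Delta=0$ and the two covariate laws are equal and known.*

*(II) If $d\ge2$ and $s\le d^{1/3}$, then $\mathfrak R\ge c\min\{1,\ n^{-1/2}+s\log d/n\}$ for every $n_{\rm s}$, even if $\beta_{\rm s}$ is known.*

*(III) There is a non-analytic Lipschitz link, with slope bounded below, for which $\mathfrak R\ge c/(n_{\rm s}/d+\log n)$ whenever $n$ is large, $d\ge n^3$ and $n_{\rm s}\le d\sqrt n$.*

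Part (II) is a standard sparse-mixture argument, included for completeness.

### B.2 Proof

Write $g(\mathcal I)=[p_-,p_+]$. Throughout, $Y_0$ and all source outcomes are zero.

**Case (I).** Let $X$ be uniform on the rows $x_1,\dots,x_d$ of the matrix with entries $\cos(2\pi ij/d)+\sin(2\pi ij/d)$. The rows are orthogonal, their entries are bounded by $\sqrt2$, and $\mathbb E[XX^{\rm T}]=I$. The propensities of these $d$ cells can therefore be chosen freely in $[p_-,p_+]$.

Let $k=\lceil c_1\log n\rceil$, $h=(p_+-p_-)/k$ and $q_l=p_-+lh$ for $0\le l\le k$. Define probabilities $\pi_l=\binom kl/(Wq_l)$, whose normalizing constant satisfies $W\le2^k/p_-$. Independently for each cell, draw $l\sim\pi$, give the cell propensity $q_l$, and set $Y_1=\pm(-1)^l$ in the target. The global sign $\pm$ defines two priors.

Under these priors, $\tau$ has variance at most $1/d$ and mean $\pm\tau_0$, where

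$$
\tau_0=\frac1W\sum_{l=0}^k\binom kl\frac{(-1)^l}{q_l}=\frac{k!\,h^k}{W\prod_lq_l}\ge p_-\Big(\frac{p_+-p_-}{2e}\Big)^k .
$$

Choose $c_1$ so small that $\tau_0\ge8n^{-\varepsilon}$ for large $n$.

Given the covariates, the cells are independent under either prior. In a cell with no treated target unit, the likelihood does not depend on the sign. In any other cell, with $a\ge1$ treated and $b$ untreated units, the sign enters only through

$$\sum_{l=0}^k(-1)^l\binom kl\,q_l^{\,a-1}(1-q_l)^b .$$

This $k$-th finite difference vanishes when $a+b\le k$. So the total variation distance between the two mixtures is at most the probability that some target unit shares its cell with at least $k$ other units. That probability is at most

$$n\Big(\frac{e(n+n_{\rm s})}{dk}\Big)^k\le\frac1n$$

when $c_\varepsilon$ is small.

Also $d\tau_0^2\to\infty$. By Chebyshev's inequality, $\tau$ is within $\tau_0/2$ of $\pm\tau_0$ with probability $1-o(1)$. The sign of any estimator misidentifies the prior with average probability at least $1/2-o(1)$. Hence $\mathfrak R\ge(1/4-o(1))\tau_0\ge n^{-\varepsilon}$.

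**Case (II).** The bound $cn^{-1/2}$ follows by taking a constant propensity and a Bernoulli $Y_1$ with mean $1/2\pm c/\sqrt n$.

For the other term, let $p_0=g(\theta_0)=(p_-+p_+)/2$ and $0<\eta\le(p_+-p_-)/2$. Let the first covariate equal $1$, and let $\beta_{\rm s}=(\theta_0,0,\dots,0)$. The other source covariates are independent signs.

Form $s$ blocks of $q=\lfloor(d-1)/s\rfloor$ further coordinates. A target unit picks one block uniformly, draws independent signs $\sigma_j$, and has

$$x_j=\{g^{-1}(p_0+\eta\sigma_j)-\theta_0\}/|\mathcal I|$$

in that block. Its remaining coordinates are zero. Let $Y_1$ be Bernoulli with conditional mean $p_-/(2e(X))$.

Under the null, $\Delta=0$. Under the alternative, $\Delta$ equals $|\mathcal I|$ at one uniformly chosen coordinate of each block and is zero elsewhere. Then $e(X)=p_0\pm\eta$ with equal probability, and $\tau$ exceeds its null value by at least $c\eta^2$.

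Take two alternatives whose supports share $B$ coordinates. Under the null, the product of their one-unit likelihood ratios has mean $1+C_1\eta^2B/s$ for a constant $C_1$. Since $B$ is Binomial$(s,1/q)$, the divergence of the mixture from the null satisfies

$$1+\chi^2\le\Big(1+\frac{e^{C_1n\eta^2/s}-1}q\Big)^s .$$

This is at most $e^{1/4}$ if $\eta^2\le s\log(1+q/(4s))/(C_1n)$. As $s\le d^{1/3}$, the logarithm is at least $c\log d$. Taking the largest permitted $\eta$ and applying Le Cam's two-point bound proves the claim.

**Case (III).** On $\mathcal I=[-2,2]$, let

$$
g(\theta)=\frac12+\frac\theta8\quad(\theta\ge0),\qquad g(\theta)=\frac1{1-2\theta+|1+\theta|}\quad(\theta\le0).
$$

Use the cells of Case (I), with covariate $x_j$ in the source and $-x_j$ in the target, and take $\Delta=0$. Write $x_j^{\rm T}\beta_{\rm s}=1+\xi_j$ with $\xi_j\in[-1,1]$. The source propensity is affine in $\xi_j$. The target propensity is $q(\xi_j)$, where $q(\xi)=1/(3+2\xi+|\xi|)$.

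Let $k=\lceil e^2n_{\rm s}/d+2\log n\rceil$. By Bernstein (1914), $|\xi|$ has uniform distance at least $c/k$ from the polynomials of degree at most $k$ on $[-1,1]$. By duality, there is a signed measure $\lambda$ of total variation $1$ that annihilates these polynomials and satisfies $\int|\xi|\,d\lambda\ge c/k$.

Draw the $\xi_j$ independently from the law proportional to $|\lambda|/q$, and set $Y_1=\pm(d\lambda/d|\lambda|)(\xi_j)$. The normalizing constant is at most $6$. So $\tau$ has mean $\pm\tau_0$ with $\tau_0\ge c/k$, and variance at most $1/d=o(\tau_0^2)$.

In a cell with at most one target unit and at most $k$ source units, the sign enters the likelihood only through the $\lambda$-integral of a polynomial of degree at most $k$. That integral is zero. The two mixtures are therefore within

$$\frac{n^2}d+n\Big(\frac{en_{\rm s}}{dk}\Big)^k\le\frac2n$$

in total variation. The last paragraph of Case (I) now gives $\mathfrak R\ge c/k$. ∎
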